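\documentclass[fleqn]{llncs}
\usepackage{amsmath,amssymb}

\newcommand\tuple[1]{\langle #1 \rangle}
\newcommand{\eps}{\varepsilon}
\newtheorem{observation}{Observation}

\title{Proving $30\leq R(4,3,3)\leq 31$ by Hand using Codegrees and
  Double Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  The value $R(4,3,3)=30$ was obtained by Codish, Frank, Itzhakov and
  Miller with about 128 years of SAT solving time. The earlier bound
  $R(4,3,3)\leq 31$ was also obtained by computer. This paper gives a
  short proof, with no computer search, that $30\leq R(4,3,3)\leq 31$.
  The upper bound comes from counting one kind of colored four-cycle
  in two ways. The argument falls one short of the exact value: it
  does not exclude a coloring on 30 vertices. For $\tuple{13,8,8}$
  regular colorings on 30 vertices it gives a necessary condition
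  which narrows the search.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper examines how much of the evaluation of the Ramsey number
$R(4,3,3)$ can be carried out by hand. An $(r_1,\ldots,r_k;n)$
\emph{coloring} assigns one of $k$ colors to each edge of $K_n$ so
that, for every $i$, no $K_{r_i}$ has all of its edges in color $i$.
The smallest $n$ for which this is impossible is $R(r_1,\ldots,r_k)$.
The bound $R(4,3,3)\geq 30$ goes back to Kalbfleisch~\cite{kalb66}.
Adding up the largest possible degrees gives $R(4,3,3)\leq 34$.
Piwakowski~\cite{Piw97} lowered this to 32, and Piwakowski and
Radziszowski~\cite{PR98}, using computer algorithms, to 31. Codish,
Frank, Itzhakov and Miller~\cite{CFIM} then obtained $R(4,3,3)=30$.
They reduce by SAT solving to colorings of $K_{30}$ in which every
vertex has degrees $\tuple{13,8,8}$, and treat these through
78{,}892 further SAT instances.

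The aim of the present work was a simpler proof that $R(4,3,3)=30$.
\emph{That aim is not reached.} What is proved is the following.

\begin{theorem}\label{thm:main}
  $30\leq R(4,3,3)\leq 31$.
\end{theorem}

The statement is that of~\cite{PR98}. The contribution is the proof of
the upper bound, which to our knowledge is the first that needs no
computer. It uses no catalog of smaller colorings, and it quotes only
the classical values of $R(3,3)$, $R(4,3)$ and $R(3,3,3)$.

Our strategy is to study \emph{codegrees}, the numbers of vertices
joined to two given vertices in two given colors. Call the colors
green, red and blue, with $K_4$ forbidden in green. A four-cycle
colored red, red, blue, blue can be counted from either diagonal. The
ends of one diagonal have both a common red neighbor and a common blue
neighbor, so this diagonal is green. The comparison of the two counts
bounds a sum over the green edges in terms of the vertex degrees
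alone. On 31 vertices this bound cannot be met.

The use of counting identities in Ramsey problems goes back to
Goodman~\cite{Goodman}. The closest precedent for our method is the
work of McKay and Radziszowski~\cite{MR97}, who extend Goodman's
identity to larger subgraphs in two colors. Lidick\'y and
Pfender~\cite{LP} search for such counting arguments by semidefinite
programming. Sums of squared colored codegrees are used to count
four-vertex configurations in~\cite{BBGL}, and
Tatarevic~\cite{Tat} combines a global double count with SAT solving
to bound $R(3,3,3,3)$.

Section~\ref{sec:prelim} fixes notation and verifies the lower bound.
The upper bound takes three steps. Section~\ref{sec:identity} derives
the counting identity. Section~\ref{sec:regular} deduces that a
$(4,3,3;31)$ coloring has to be regular, and Section~\ref{sec:none}
rules out the regular case. Section~\ref{sec:thirty} records what the
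identity says about regular colorings on 30 vertices, and
Section~\ref{sec:conclude} concludes.

\section{Preliminaries and Notation}\label{sec:prelim}

A $(4,3,3;n)$ coloring has no green $K_4$, no red triangle and no blue
triangle. We write $N_g(v)$, $N_r(v)$ and $N_b(v)$ for the sets of
green, red and blue neighbors of a vertex $v$, and $g_v$, $r_v$ and
$b_v$ for their sizes. The coloring is $\tuple{g,r,b}$ \emph{regular}
if $\tuple{g_v,r_v,b_v}=\tuple{g,r,b}$ for all $v$. Let $E$ be the set
of green edges, and let $F$ be the set of \emph{ordered} pairs $(u,w)$
for which the edge $uw$ is red or blue. Thus
\begin{equation}\label{eq:sizes}
  2|E|=\sum_v g_v,\qquad |F|=\sum_v(r_v+b_v).
\end{equation}

\begin{definition}[\textbf{codegrees}]
  For distinct vertices $u,w$ let $p(u,w)=|N_r(u)\cap N_b(w)|$. For a
  green edge $e=uw$ let
  \begin{align*}
    \alpha(e)&=|N_r(u)\cap N_r(w)|, & \beta(e)&=p(u,w),\\
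    \alpha'(e)&=|N_b(u)\cap N_b(w)|, & \beta'(e)&=p(w,u),\\
    t(e)&=|N_g(u)\cap N_g(w)|.
  \end{align*}
\end{definition}

Arguments are omitted when they are clear. Reversing $e$ exchanges
$\beta$ and $\beta'$, and every sum over $E$ below is symmetric in the
two. We use the values $R(3,3)=6$, $R(4,3)=9$ and $R(3,3,3)=17$ of
Greenwood and Gleason~\cite{GG}.

\begin{observation}\label{obs:basic}
  In every $(4,3,3;n)$ coloring:
  \begin{enumerate}
  \item[(a)] $r_v\leq 8$, $b_v\leq 8$ and $g_v\leq 16$ for every vertex $v$;
  \item[(b)] $p(u,w)\leq 3$ for all distinct $u,w$;
  \item[(c)] $t(e)\leq 5$ for every green edge $e$;
  \item[(d)] for a green edge $uw$, if $r_u=8$ then $\alpha(uw)\geq 1$,
    and if $b_u=8$ then $\alpha'(uw)\geq 1$.
  \end{enumerate}
\end{observation}

\begin{proof}
  (a) The set $N_r(v)$ contains no red edge, $N_b(v)$ no blue edge,
  and $N_g(v)$ no monochromatic triangle.
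  (b) All edges inside $N_r(u)\cap N_b(w)$ are green.
  (c) No green edge joins two common green neighbors of the ends of $e$.
  (d) If $r_u=8$ then $N_r(u)\cup\{w\}$ has nine vertices, so it
  contains a red edge. That edge is not inside $N_r(u)$, so it ends at
  $w$. The same argument applies to blue. \qed
\end{proof}

The lower bound is due to Kalbfleisch~\cite{kalb66}. The circulant
coloring below is a known one, and we verify it for completeness.

\begin{lemma}\label{lemma:lower}
  A $(4,3,3;29)$ coloring exists.
\end{lemma}

\begin{proof}
  On the vertex set $\mathbb{Z}_{29}$, color $uw$ red, blue or green
  according to which of the following sets contains $u-w$:
  \begin{align*}
    D_r&=\pm\{1,12,4,10\}=\{1,4,10,12,17,19,25,28\},\\
    D_b&=\pm\{2,5,6,14\}=\{2,5,6,14,15,23,24,27\},\\
    D_g&=\pm\{3,7,8,9,11,13\}=\{3,7,8,9,11,13,16,18,20,21,22,26\}.
  \end{align*}
  Up to sign, multiplication by 12 exchanges $1\leftrightarrow12$,
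  $4\leftrightarrow10$, $2\leftrightarrow5$, $6\leftrightarrow14$,
  $3\leftrightarrow7$, $8\leftrightarrow9$ and $11\leftrightarrow13$.
  It preserves colors, as do translations. So it suffices to exclude
  forbidden cliques through the edges $\{0,d\}$ with
  $d\in\{1,4,2,6,3,8,11\}$. The set $D_r$ is disjoint from $D_r+1$ and
  $D_r+4$, and $D_b$ is disjoint from $D_b+2$ and $D_b+6$. Hence there
  is no red or blue triangle. For $d=3,8,11$ the set $D_g\cap(D_g+d)$
  is, respectively,
  \[
    \{11,16,21\},\qquad \{11,16,21,26\},\qquad \{3,8,18,20,22\}.
  \]
  The differences within each of these sets lie in
  $\pm\{2,4,5,10,12,14\}$. None is green, so there is no green $K_4$.
  \qed
\end{proof}

\section{Double Counting: An Identity for Codegrees}\label{sec:identity}

This section applies to $(4,3,3;n)$ colorings for every $n$.

\begin{definition}[\textbf{edge and vertex scores}]\label{def:scores}
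  For a green edge $e$ and a vertex $v$ let
  \begin{align*}
    \psi(e)&=(3-\beta)^2+(3-\beta')^2-2(\alpha-1)(\alpha'-1),\\
    \varphi(v)&=r_v^2+b_v^2-5r_vb_v+5(r_v+b_v)+8g_v .
  \end{align*}
\end{definition}

\begin{theorem}[\textbf{codegree identity}]\label{thm:identity}
  Every $(4,3,3;n)$ coloring satisfies
  \[
    \sum_{F}(p-2)(p-3)+\sum_{E}\psi=\sum_v\varphi(v).
  \]
  In particular, $\sum_{E}\psi\leq\sum_v\varphi(v)$.
\end{theorem}

\begin{proof}
  We first establish three equations:
  \begin{align}
    \sum_v r_vb_v&=\sum_F p+\sum_E(\beta+\beta'),\label{eq:mixed}\\
    \sum_v\big(r_v^2-r_v+b_v^2-b_v\big)
       &=\sum_F p+2\sum_E(\alpha+\alpha'),\label{eq:mono}\\
    \sum_v r_vb_v+2\sum_E\alpha\alpha'
       &=\sum_F p^2+\sum_E(\beta^2+\beta'^2).\label{eq:cycles}
  \end{align}

  Equation~(\ref{eq:mixed}) counts the paths with one red and one blue
  edge, by their middle vertex and by their ends.

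  The left side of~(\ref{eq:mono}) counts the triples $(v,x,y)$ with
  $x\neq y$ in which $vx$ and $vy$ are both red or both blue. Those
  with $xy$ green number $2\sum_E(\alpha+\alpha')$. If $vx,vy$ are red
  and $xy$ is not green then $xy$ is blue, and given $(v,y)$ there are
  $p(v,y)$ choices of $x$. If $vx,vy$ are blue and $xy$ is not green
  then $xy$ is red, and given $(y,v)$ there are $p(y,v)$ choices of
  $x$. These two cases together contribute $\sum_F p$.

  For~(\ref{eq:cycles}), count the tuples $(u,w,x,y)$ with
  $x,y\in N_r(u)\cap N_b(w)$. Choosing $(u,w)$ first gives the right
  side. Now choose $(x,y)$ first. There are
  $|N_r(x)\cap N_r(y)|\cdot|N_b(x)\cap N_b(y)|$ choices of $(u,w)$.
  This product is $r_xb_x$ if $x=y$, is $\alpha(xy)\alpha'(xy)$ if $xy$
  is green, and is zero if $xy$ is red or blue. This gives the left side.

  Expanding Definition~\ref{def:scores} gives
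  \[
    \psi-16=\beta^2+\beta'^2-6(\beta+\beta')+2(\alpha+\alpha')-2\alpha\alpha'.
  \]
  Hence the combination
  $(\ref{eq:cycles})+(\ref{eq:mono})-6\cdot(\ref{eq:mixed})$ reads
  \[
    \sum_F(p^2-5p)+\sum_E(\psi-16)
      =\sum_v\big(r_v^2+b_v^2-5r_vb_v-r_v-b_v\big).
  \]
  Adding $6|F|+16|E|$ to both sides and using~(\ref{eq:sizes}) proves
  the identity. The inequality follows because $(p-2)(p-3)\geq0$ for
  every integer $p$. \qed
\end{proof}

To bound $\psi$ from below we attach two more integers to a green edge:
\[
  a=\alpha+\alpha',\qquad k=8-(\alpha+\alpha'+\beta+\beta').
\]

\begin{lemma}\label{lemma:edge}
  For every green edge $uw$ of a $(4,3,3;n)$ coloring,
  \begin{align}
    k&=8-n+g_u+g_w-t,\label{eq:k}\\
    \psi&=k(a-2)+\tfrac12\big(k^2+(\alpha-\alpha')^2+(\beta-\beta')^2\big),
        \label{eq:squares}\\
    \psi&\geq k(a-1).\label{eq:linear}
  \end{align}
\end{lemma}

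\begin{proof}
  Of the $n-2$ other vertices, $(g_u-1)+(g_w-1)-t$ have a green edge to
  $u$ or $w$, and the remaining ones number
  $\alpha+\alpha'+\beta+\beta'$. This gives~(\ref{eq:k}). Since
  $6-\beta-\beta'=a-2+k$, we have
  \begin{align*}
    (3-\beta)^2+(3-\beta')^2&=\tfrac12\big((a-2+k)^2+(\beta-\beta')^2\big),\\
    2(\alpha-1)(\alpha'-1)&=\tfrac12\big((a-2)^2-(\alpha-\alpha')^2\big).
  \end{align*}
  Subtracting gives~(\ref{eq:squares}). So the integer $\psi-k(a-2)$ is
  at least $k^2/2$, which exceeds $k-1$. This gives~(\ref{eq:linear}).
  \qed
\end{proof}

\section{Any $(4,3,3;31)$ Coloring is $\tuple{14,8,8}$ Regular}
\label{sec:regular}

\begin{theorem}\label{thm:regular}
  In a $(4,3,3;31)$ coloring, every vertex has degrees $\tuple{14,8,8}$.
\end{theorem}

The proof rests on three short lemmas. Fix a $(4,3,3;31)$ coloring and
define the \emph{excess} of a vertex $v$ by
\[
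  \eps_v=g_v-14=(8-r_v)+(8-b_v).
\]
By Observation~\ref{obs:basic}(a) we have $0\leq\eps_v\leq2$ and
$6\leq r_v,b_v\leq8$. For a green edge $uw$, Equation~(\ref{eq:k}) and
Observation~\ref{obs:basic}(c) give
\begin{equation}\label{eq:k31}
  k=(5-t)+\eps_u+\eps_w\geq\eps_u+\eps_w .
\end{equation}

\begin{lemma}\label{lemma:excess}
  Every green edge $uw$ satisfies $\psi\geq(\eps_u+\eps_w)(a-1)$.
\end{lemma}

\begin{proof}
  If $a\geq1$, combine~(\ref{eq:linear}) and~(\ref{eq:k31}). If $a=0$,
  then $\psi\geq-2$ by Definition~\ref{def:scores}, while
  $\eps_u\geq2$ by Observation~\ref{obs:basic}(d). \qed
\end{proof}

\begin{lemma}\label{lemma:star}
  Every vertex $v$ satisfies
  \[
    \sum_{w\in N_g(v)}\big(a(vw)-1\big)\geq 50-5\eps_v
      -\sum_{x\in N_r(v)}(8-r_x)-\sum_{x\in N_b(v)}(8-b_x).
  \]
\end{lemma}

\begin{proof}
  The sum of $\alpha(vw)$ over $w\in N_g(v)$ is the number of red edges
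  between $N_r(v)$ and $N_g(v)$. Let $x\in N_r(v)$. Its red neighbors
  outside $N_g(v)$ are $v$ and, by Observation~\ref{obs:basic}(b), at
  most three vertices of $N_b(v)$. So $x$ lies on at least
  $r_x-4=4-(8-r_x)$ of these edges. The same count applies to
  $\alpha'$ and blue. Finally,
  $4(r_v+b_v)-g_v=4(16-\eps_v)-(14+\eps_v)=50-5\eps_v$. \qed
\end{proof}

\begin{lemma}\label{lemma:nbhd}
  Every vertex $x$ satisfies
  \[
    \sum_{v\in N_r(x)}\eps_v\leq 2r_x-2,\qquad
    \sum_{v\in N_b(x)}\eps_v\leq 2b_x-2 .
  \]
\end{lemma}

\begin{proof}
  The set $N_r(x)$ has at least six vertices, no red edge and no blue
  triangle. So it contains a green triangle $T$. The green
  neighborhoods of the three vertices of $T$ have no common element,
  and any two of them share at most five. By inclusion and exclusion,
  $31\geq\sum_{v\in T}(14+\eps_v)-15$, so $\sum_{v\in T}\eps_v\leq4$.
  The other $r_x-3$ vertices of $N_r(x)$ have excess at most 2 each.
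  The blue case is symmetric. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:regular}]
  Sum Lemma~\ref{lemma:excess} over the green edges, apply
  Lemma~\ref{lemma:star}, and exchange the order of summation:
  \begin{align*}
    \sum_E\psi
      &\geq\sum_v\eps_v\sum_{w\in N_g(v)}\big(a(vw)-1\big)\\
      &\geq\sum_v\eps_v(50-5\eps_v)
         -\sum_x(8-r_x)\!\sum_{v\in N_r(x)}\!\eps_v
         -\sum_x(8-b_x)\!\sum_{v\in N_b(x)}\!\eps_v .
  \end{align*}
  By Lemma~\ref{lemma:nbhd} this is at least $\sum_v\lambda(v)$, where
  \[
    \lambda(v)=\eps_v(50-5\eps_v)-(8-r_v)(2r_v-2)-(8-b_v)(2b_v-2).
  \]
  Theorem~\ref{thm:identity} now gives
  $\sum_v\lambda(v)\leq\sum_v\varphi(v)$. Both functions are symmetric
  in red and blue, and up to this symmetry there are four possible
  degree triples:
  \[
  \begin{array}{|c|c|c|c|c|}
    \hline
    ~\tuple{g_v,r_v,b_v}~&~\tuple{14,8,8}~&~\tuple{15,8,7}~
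        &~\tuple{16,8,6}~&~\tuple{16,7,7}~\\ \hline
    \lambda(v)&0&33&60&56\\ \hline
    \varphi(v)&0&28&58&51\\ \hline
  \end{array}
  \]
  In the first column $\lambda=\varphi$, and in the others
  $\lambda>\varphi$. So only the first triple occurs. \qed
\end{proof}

\section{There is no $\tuple{14,8,8}$ Regular $(4,3,3;31)$ Coloring}
\label{sec:none}

\begin{theorem}\label{thm:none}
  No $(4,3,3;31)$ coloring exists.
\end{theorem}

\begin{proof}
  By Theorem~\ref{thm:regular} such a coloring is $\tuple{14,8,8}$
  regular. Then $\varphi$ vanishes at every vertex, and
  Theorem~\ref{thm:identity} gives $\sum_E\psi\leq0$. Every green edge
  has $a\geq2$ by Observation~\ref{obs:basic}(d), and $k=5-t\geq0$
  by~(\ref{eq:k31}). So~(\ref{eq:linear}) gives $\psi\geq5-t\geq0$. It
  follows that $t=5$ on all $31\cdot14/2=217$ green edges. The number
  of green triangles is then $5\cdot217/3$, which is not an integer.
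  \qed
\end{proof}

Lemma~\ref{lemma:lower} and Theorem~\ref{thm:none} together prove
Theorem~\ref{thm:main}.

\section{A Constraint on $\tuple{13,8,8}$ Regular $(4,3,3;30)$ Colorings}
\label{sec:thirty}

In a $\tuple{13,8,8}$ regular coloring of $K_{30}$,
Equation~(\ref{eq:k}) becomes $k=4-t$. An edge in five green triangles
may now have a negative score, and this is where the preceding
argument stops. The identity still restricts the green neighborhood of
some vertex.

Each green neighborhood carries a $(3,3,3;13)$ coloring. Within it, the
three degrees of a vertex sum to 12, and each is at most 5 because
$R(3,3)=6$. Give the vertex a weight according to these degrees, with
red and blue taken in either order:
\[
\begin{array}{|l|c|c|c|c|c|c|}
  \hline
  ~\mbox{green degree}&5&5&4&4&3&2\\ \hline
  ~\mbox{red and blue degrees}~&~4,3~&~5,2~&~4,4~&~5,3~&~5,4~&~5,5~\\ \hline
  ~\mbox{weight}&6&2&0&-2&-1&-2\\ \hline
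\end{array}
\]

\begin{theorem}\label{thm:thirty}
  Every $\tuple{13,8,8}$ regular $(4,3,3;30)$ coloring has a vertex $u$
  such that the weights in $N_g(u)$ sum to at least 16. In particular,
  at least three vertices of $N_g(u)$ have green degree 5 within
  $N_g(u)$.
\end{theorem}

\begin{proof}
  Here $\varphi=-8$ at every vertex, so $\sum_E\psi\leq-240$. Let $uw$
  be a green edge. Within $N_g(u)$, the vertex $w$ has green degree
  $t$, red degree $8-\alpha-\beta'$ and blue degree $8-\alpha'-\beta$.
  Let $d(u,w)$ be this red degree minus this blue degree. Then
  \[
    d(u,w)^2+d(w,u)^2=2(\alpha-\alpha')^2+2(\beta-\beta')^2 .
  \]
  By~(\ref{eq:squares}) we therefore have $2\psi(uw)=f(u,w)+f(w,u)$, where
  \[
    f(u,w)=k(a-2)+\tfrac12\big(k^2+d(u,w)^2\big).
  \]
  Averaging over the 30 vertices, some $u$ has
  $\sum_{w\in N_g(u)}f(u,w)\leq-16$.

  If $t=5$ then $k=-1$ and $a\leq 8-k=9$, so $f\geq-7+(1+d^2)/2$. If
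  $t\leq4$ then $k=4-t\geq0$, and $a\geq2$ by
  Observation~\ref{obs:basic}(d), so $f\geq(k^2+d^2)/2$. In each of the
  six columns of the table, this says that the weight of $w$ is at
  least $-f(u,w)$. Hence the weights sum to at least 16. Only vertices
  of green degree 5 have positive weight, and two of them contribute at
  most 12. \qed
\end{proof}

A search for a regular coloring which starts from one green
neighborhood may therefore be confined to neighborhoods of weight at
least 16. The weight depends only on the degree matrix, in the sense
of~\cite{CFIM}, and on which of its three columns is green. For
example, the two hardest instances displayed in~\cite{CFIM} took more
than 90 days each. Their embedded neighborhoods have, respectively, one
vertex and no vertex of green degree 5, so such a search omits both. We
have not counted the neighborhoods that remain.

\section{Conclusion}\label{sec:conclude}

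One identity between codegrees, together with three classical Ramsey
numbers, shows that there is no $(4,3,3;31)$ coloring. With the known
circulant coloring on 29 vertices, this proves by hand that $R(4,3,3)$
is 30 or 31.

We have not shown that there is no $(4,3,3;30)$ coloring.
Theorem~\ref{thm:thirty} is only a necessary condition, and it assumes
regularity. For both the regular and the irregular colorings of
$K_{30}$, and so for the equality $R(4,3,3)=30$, we know of no
substitute for the computations of~\cite{CFIM}.

\end{document}
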